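\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,framed,booktabs,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Rewarding Diffusion by Truncated Shapley Values\\
without Losing the Revenue of IDM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers one item on a social network and relies on the buyers to invite one another. The fair diffusion mechanism of Zhang, Zhao and Zhang rewards some buyers who are not cut-points and earns at least the revenue $R$ of the information diffusion mechanism (IDM), but it does not tie rewards to contributions. We give a polynomial-time randomized mechanism that is incentive compatible for risk-neutral buyers, and that in every realization is individually rational and earns at least $R$. Every buyer in the highest bidder's branch of the network obtains, in expectation, at least $2/3$ of her Shapley value in the welfare game truncated to an interval $[R,U]$. Here $U$ is the lowest competing bid that a member of this branch who bids at least $R$ can face by inviting nobody, and it may equal $R$. No incentive compatible, individually rational mechanism with this revenue guarantee achieves a constant above $2/3$ or gives positive utility outside that branch. For the interval $[0,R]$ we find the exact trade-off: in expectation, all buyers can be guaranteed a fraction $\alpha$ of their truncated Shapley values and the seller a fraction $\beta$ of $R$ if and only if $2\alpha+\beta\le1$.
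\end{abstract}

\section{Introduction}
A seller usually knows only a few of the people who want her product. She can run a Vickrey auction~\cite{vickrey} among them, but they will not tell their friends about it, because every new bidder is a competitor. Diffusion auctions remove this conflict. The first one was the information diffusion mechanism (IDM) of Li \textit{et al.}~\cite{idm}. Its revenue, which we denote by $R$, is at least that of the Vickrey auction among the seller's neighbours. It rewards only the cut-points between the seller and the winner.

Zhang, Zhao and Zhang~\cite{fdm} proposed the fair diffusion mechanism (FDM), which also pays some other buyers on the paths to the winner. Their main result is that FDM is individually rational (IR), is incentive compatible (IC), and earns at least $R$. It does not say how a reward compares with a contribution. For instance, a buyer who invites the runner-up, and so raises the price, can receive nothing. Their paper closes by asking about buyers who are off the winner's paths but affect the payments.

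The strongest fairness guarantee we know of is due to Gu \textit{et al.}~\cite{pda}, who measure a contribution by the Shapley value~\cite{shapley} of the welfare game. For one item, their permutation diffusion auction (PDA) gives each buyer at least half of this value in expectation. However, PDA may leave the item unsold, and we will see that any guarantee of this form forces a deficit on some input.

We therefore ask how much of the Shapley value can be paid while the revenue is protected. Let $\phi_i[L,H]$ be the Shapley value of $i$ when welfare is truncated to the interval $[L,H]$. Call the buyers who share their first cut-point with the highest bidder the \emph{top branch}. Let $U\ge R$ be the lowest competing bid that a member of this branch who bids at least $R$ can face by inviting nobody. For one item and risk-neutral buyers, we prove the following.
\begin{enumerate}
\item Our \emph{Shapley diffusion mechanism} (SDM) is IC. In every realization it is IR, sells the item and earns at least $R$. Every buyer $i$ of the top branch, on or off the winner's paths, has expected utility at least $\frac23\phi_i[R,U]$. The expected revenue is at least $R+\frac23\phi_s[R,U]$, where $s$ is the seller (Theorems~\ref{thm:ir}--\ref{thm:fair}). FDM guarantees no positive fraction of $\phi_i[R,U]$.
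\item Among IC and IR mechanisms with expected revenue at least $R$, the constant $2/3$ is optimal. No such mechanism benefits a buyer outside the top branch. None achieves a positive constant if it is deterministic, or if $U$ is replaced by the price that IDM or FDM charges (Theorems~\ref{thm:tight} and~\ref{thm:limits}).
\item In a network without cut-points we have $U=R$, and losers can be rewarded only if the revenue guarantee is relaxed. We determine by how much. For $\alpha,\beta\ge0$, an IC and IR mechanism can guarantee, on all networks, expected utility $\alpha\phi_i[0,R]$ to \emph{every} buyer and expected revenue $\beta R$ if and only if $2\alpha+\beta\le1$ (Theorems~\ref{thm:all} and~\ref{thm:tight}).
\item If deficits and an unsold item are allowed, the factor $1/2$ of PDA can be raised to $1$ (Proposition~\ref{prop:exact}).
\end{enumerate}

Other work pursues different goals. Li \textit{et al.}~\cite{cdm} placed IDM in a class of mechanisms that earn at least $R$ and pay only cut-points. The sequential resale auction~\cite{sra} is distributed and rewards buyers on paths to the highest bidder. Redistribution mechanisms on networks~\cite{nrm,nrmf} pay many buyers, but aim to leave the seller with as little as possible. Sybil attacks are treated in~\cite{sybil,pdm}, and the latter paper uses randomization to obtain welfare guarantees.

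Several of our tools come from this literature. The Shapley benchmark and the use of a random order are from~\cite{pda}. Rewards that ignore the recipient's own bid follow Cavallo~\cite{cavallo}, as they do in FDM. Our thresholds adapt the resale idea of IDM, and giving priority to the closest qualified buyer is from Zhang, Zheng and Zhao~\cite{cwm}. The new ingredients are individual caps that make the rewards affordable, and a pair of rounds in which the invitation incentive for one round is paid in the other.

Section~\ref{sec:pre} gives the model. Section~\ref{sec:sdm} defines SDM and compares it with FDM. Section~\ref{sec:prop} proves its properties, Section~\ref{sec:opt} proves the matching impossibility results, and Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}
A seller $s$ has one item, which she values at zero, and a nonempty set of neighbours $r_s$ among the buyers $N=\{1,\dots,n\}$. The private type of a buyer consists of a nonnegative valuation and a set of neighbours. She reports a bid and invites any subset of her neighbours. The invitations, together with the edges from $s$ to $r_s$, form a directed graph. We write $v_i$ for the bid of $i$ in the profile under discussion, and $T-i$ for $T\setminus\{i\}$.

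For $T\subseteq N$, let $A(T)$ be the set of buyers reachable from $s$ by a path whose buyers all lie in $T$. Let $W(T)$ be the highest bid in $A(T)$, or $0$ if $A(T)$ is empty. The members of $A(N)$ are the \emph{participants}. Whether $i\in A(T)$ does not depend on the report of $i$. If $i\notin A(T)$, her report does not affect $A(T)$ at all.

\begin{definition}
A \textbf{diffusion mechanism} uses the participants' reports, and possibly randomness, to give the item to at most one participant and to set the participants' payments. We write $\pi_i$ for the winning probability of $i$ and $p_i$ for her expected payment. With valuation $v$, her expected utility is $u_i=\pi_iv-p_i$. The revenue is the sum of the payments.
\end{definition}

\begin{definition}
A mechanism is \textbf{individually rational} (IR) if a buyer who bids her valuation has $u_i\ge0$, whomever she invites and whatever the others report. It is \textbf{ex post IR} if her utility is nonnegative in every realization. It is \textbf{incentive compatible} (IC) if, whatever the others report, bidding her valuation and inviting all her neighbours maximizes $u_i$.
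\end{definition}

The IC proof in~\cite{fdm} lets a buyer withhold invitations only from neighbours who cannot be reached without her. We allow her to withhold any of them.

\begin{definition}
For $0\le L\le H\le\infty$, put $c(T)=\min\{H,\max\{L,W(T)\}\}$. Consider the game on $N\cup\{s\}$ in which $T\cup\{s\}$ is worth $c(T)-L$ and coalitions without $s$ are worth $0$. The \textbf{contribution} $\phi_i[L,H]$ is the Shapley value of $i$ in this game, that is, her expected marginal worth when the players arrive in a uniformly random order.
\end{definition}

Contributions are nonnegative and add up over adjacent intervals. The benchmark of~\cite{pda} is $\phi_i[0,\infty]$.

Given an order of $N\cup\{s\}$, let $S_s$ be the set of buyers before $s$. If buyer $i$ comes after $s$, let $S_i$ consist of $i$ and the buyers before her. Otherwise let $S_i=\emptyset$. Exchanging the positions of $i$ and $s$ shows that, for a uniform order,
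\begin{equation}\label{eq:swap}
\E f(S_i)=\E f(S_s)\quad\text{if } f(T)=0 \text{ for all } T\not\ni i .
\end{equation}
In particular,
\begin{equation}\label{eq:shap}
\phi_i[L,H]=\E[c(S_i)-c(S_i-i)]=\E[c(S_s)-c(S_s-i)],\qquad
\phi_s[L,H]=\E\,c(S_s)-L .
\end{equation}
Our mechanisms generate an order from independent uniform ranks in $[0,1]$. The ranks of non-participants have no effect, so $N$ need not be known.

\section{Shapley Diffusion Mechanism}
\label{sec:sdm}
We first identify the buyers and the interval to which the guarantee applies.

\begin{definition}
Following~\cite{fdm}, $j$ is a \textbf{strong critical ancestor} of a participant $i$ if $i\notin A(N-j)$. This includes $j=i$. These ancestors occur in the same order on every simple path from $s$ to $i$, and the first is the \textbf{root} of $i$. The participants with root $g$ form the \textbf{branch} $A(N)\setminus A(N-g)$. The \textbf{top branch} is the branch containing a highest bid, with ties broken by the label of the root.
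\end{definition}

\begin{definition}
If $B$ is the top branch and $g$ is its root, let
\[
R=W(N-g),\qquad U=\min\{W(N-k):k\in B,\ v_k\ge R\}.
\]
\end{definition}

The number $R$ is the revenue of IDM~\cite{idm}. Removing a member of $B$ disconnects nobody outside $B$, and removing any other buyer does not disconnect the highest bidder of $B$. Hence
\begin{equation}\label{eq:R}
R=\min_{k\in A(N)}W(N-k)\le U .
\end{equation}
If $v_g\ge R$, then $U=R$. On the other hand, let $h$ be a highest bidder in $B$, and suppose that all her other strong critical ancestors bid below $R$. Then $U=W(N-h)$, and $[R,U]$ is the whole gap between the revenue of IDM and the price paid by its winner.

We will run the same auction on a branch and, later, on the whole network. The next definition covers both uses.

\begin{definition}
A \textbf{market} is a network with reports and a constant \textbf{floor} $F\ge0$. Inside a market, $N$, $A$ and $W$ refer to that market. A participant is \textbf{active} if she bids at least $F$. Let $w(T)=\max\{F,W(T)\}$, and let $w^i(T)$ be the same quantity with the bid of $i$ replaced by $0$. If some buyer is active, the \textbf{ceiling} is $U_F=\min\{w(N-k):k\text{ active}\}$.

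The \textbf{market of a branch} with root $g$ has the buyers outside $A(N-g)$, the reported edges among them, $g$ as the seller's only neighbour, and floor $W(N-g)$.
\end{definition}

\begin{definition}
The two \textbf{caps} of a participant $i$ in a market are
\[
Q_i=\min\bigl(\{w^i(N)\}\cup\{w^i(N-k):k\ne i\text{ active}\}\bigr),\qquad
q_i=\min\{Q_i,w(N-i)\}.
\]
Her \textbf{diffusion gain} in $T$ below level $y$ is
$m_i(T,y)=\bigl(\min\{w^i(T),y\}-w(T-i)\bigr)^+$, where $x^+=\max\{x,0\}$.
\end{definition}

We order the members of $A(T)$ by their distance from $s$ within $T$, breaking ties by label, and call earlier ones \emph{closer}. A shortest path to a buyer closer than $i$ avoids $i$. So the buyers closer than $i$ lie in $A(T-i)$, and the report of $i$ does not change who they are.

\begin{framed}
\noindent\textbf{Shapley Diffusion Mechanism (SDM)}

\noindent\rule{\textwidth}{0.5pt}
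\begin{enumerate}
\item Form the market of the top branch. Its root is $g$ and its floor is $F=R$. Buyers outside it neither win nor pay.
\item With probability $2/3$, run the \textbf{full round}. Draw a uniform order and set
\[
t_i=\max\bigl\{w(N-i),\ \min\{w^i(S_i),Q_i\}\bigr\},\qquad \rho_i=m_i(S_i,Q_i).
\]
\begin{itemize}
\item \textbf{Allocation:} the closest participant with $v_i\ge t_i$ wins.
\item \textbf{Payment:} the winner pays her threshold $t_i$. Every participant $i$, including the winner, receives $\rho_i$.
\end{itemize}
\item Otherwise, run the \textbf{sample round}. Draw $S$ from the distribution of $S_s$ conditioned on $g\in S_s$. For $i\in A(S)$ set
\[
t_i=\max\bigl\{w(S-i),\ \min\{w^i(S),q_i\}\bigr\}.
\]
\begin{itemize}
\item If $A(S)$ contains an active buyer, the closest member of $A(S)$ with $v_i\ge t_i$ wins and pays $t_i$.
\item If not, the closest active participant of the market wins and pays $F$.
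\end{itemize}
No rewards are paid in this round.
\end{enumerate}
\end{framed}

We call steps 2 and 3 the \emph{rooted auction}. It is defined in any market where the seller has a single neighbour $g$. The \emph{general auction}, defined in every market, runs each round with probability $1/2$ and takes $S=S_s$ without conditioning. In both auctions, if nobody is active then $w\equiv F$, nothing is sold and no money moves.

Put $\lambda=2/3$ for the rooted auction and $\lambda=1/2$ for the general one. Since $\Pr[g\in S_s]=1/2$, both have the following property.
\begin{quote}
$(*)$ The full round has probability $\lambda$. For each $T$ with $A(T)\ne\emptyset$, the probability of running the sample round with $S=T$ is $\lambda\Pr[S_s=T]$.
\end{quote}

Intuitively, the full round pays for invitations, and the cap $Q_i$ keeps the rewards within what the winner pays. The sample round serves buyers who contribute through their own valuations, by letting them win when stronger rivals are absent. Taken alone, the sample round would discourage invitations, since they raise the inviter's threshold. In expectation, the full round refunds that increase.

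A graph search for each $k$ gives the two highest bids in $A(N-k)$, and these determine all caps. Each threshold and reward needs a constant number of further searches. On a graph $(V,E)$, SDM thus takes time $O(|V|(|V|+|E|))$, as FDM does.

\subsection{Comparison between SDM and FDM}
Consider the tree with edges $sz$, $sg$, $gh$, $ga$, $ae$ and bids
\[
v_z=1,\qquad v_g=v_a=0,\qquad v_e=2,\qquad v_h=3 .
\]
The top branch is $\{g,h,a,e\}$, with $R=1$ and $U=2$. The caps are $Q_g=Q_a=2$ and $Q_h=Q_e=1$. In the full round, $h$ buys at price $2$, while $g$ and $a$ receive $23/60$ and $1/20$ in expectation. Conditional on the sample round, $h$ buys at price $2$ with probability $2/5$, $h$ buys at price $1$ with probability $1/2$, and $e$ buys at price $1$ with probability $1/10$.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc|c}
\toprule
 & $g$ & $h$ & $a$ & $e$ & revenue\\
\midrule
contribution $\phi_i[1,2]$ & $23/60$ & $2/15$ & $1/20$ & $1/20$ & \\
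utility under FDM and IDM & $1$ & $1$ & $0$ & $0$ & $1$\\
expected utility under SDM & $23/90$ & $17/15$ & $1/30$ & $1/30$ & $68/45$\\
\bottomrule
\end{tabular}
\caption{The outcomes in the example.}
\label{tab:ex}
\end{table}

Buyers $a$ and $e$ together raise the price from $1$ to $2$. As Table~\ref{tab:ex} shows, FDM gives them nothing, so it guarantees no positive fraction of $\phi_i[R,U]$. SDM gives each of them two thirds of her contribution. The improvement is in the guarantee: we do not claim that SDM dominates FDM in revenue, welfare or individual utilities at every profile.

\section{Properties of SDM}
\label{sec:prop}
We prove IR, IC and the revenue bound in turn, and then the fairness bound. The proofs are carried out in a market, and the following lemma transfers them to SDM.

\begin{lemma}\label{lem:branch}
(a) The participants in the market of a branch $B$ are the members of $B$. No report of a member changes her root, or the buyer set or floor of this market.

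(b) The market of the top branch has ceiling $U$. For the seller and for each member of the top branch, the contribution on $[R,U]$ is at least as large in this market as in the original network.
\end{lemma}

\begin{proof}
Let $g$ be the root and $O=A(N-g)$. A simple path from $s$ to $i\in B$ contains only buyers of $O$ before $g$. It contains none of them after $g$, as otherwise $i\in O$. This gives the first claim of (a). The report of $i$ changes neither her strong critical ancestors nor $O$, which gives the second.

For (b), let $N$, $A$, $W$ refer to the original network and $w$ to the market. By the description of paths above,
\[
\max\{R,W(T)\}=\begin{cases}w(T\setminus O)&\text{if }g\in A(T),\\ R&\text{otherwise.}\end{cases}
\]
Suppose $g\in A(T)$ and $i\in B$. Then $\max\{R,W(T-i)\}=w((T\setminus O)-i)$. Indeed, for $i\ne g$ we still have $g\in A(T-i)$, and for $i=g$ both sides equal $R$. Taking $T=N$ and using \eqref{eq:R} shows that the ceiling is $U$.

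It also follows that the marginal worth of $i$ in $T$ is either zero or equal to her marginal worth in $T\setminus O$ in the market. Moreover, $\max\{R,W(T)\}\le w(T\setminus O)$ for all $T$. A uniform order restricts to a uniform order, so \eqref{eq:shap} gives both comparisons.
\end{proof}

\begin{thm}\label{thm:ir}
SDM is ex post IR and always sells the item. Both auctions are ex post IR and sell the item whenever some buyer is active.
\end{thm}

\begin{proof}
Rewards are nonnegative, and only the winner is charged, by at most her bid. Let $T=N$ in the full round and $T=S$ in the sample round. If $A(T)$ contains an active buyer, its highest bidder $j$ has $v_j=w(T)\ge t_j$, so there is a winner. The remaining case is covered by the sale at price $F$. Finally, the top branch contains a bid of at least $R$.
\end{proof}

For IC we need to know how a report affects the buyer's own threshold and the thresholds of others. In the next two lemmas, the round and its order or sample are fixed.

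\begin{lemma}\label{lem:own}
The quantities $Q_i$, $q_i$, $t_i$ and $m_i(T,q_i)$ do not depend on the bid of $i$, and do not decrease when she invites more neighbours.
\end{lemma}

\begin{proof}
Each $w^i(X)$ has both properties, and $w(X-i)$ does not depend on the report of $i$. It remains to consider new terms in the minimum defining $Q_i$. Such a term belongs to a buyer $k$ who was not a participant before the extra invitations. All former participants are reachable without $k$. So the new $w^i(N-k)$ is at least the old $w^i(N)$, which is at least the old $Q_i$.
\end{proof}

\begin{lemma}\label{lem:other}
Let $i\ne j$ be participants with $t_j<v_i$. If $i$ switches to any report with a bid of at least $F$, the expression defining $t_j$ does not increase.
\end{lemma}

\begin{proof}
Note that $w(X-j)=w^j(X-j)$. So in either round, $t_j$ is the maximum of one term of the form $w^j(X)$ and the minimum of a list of such terms. The sets $X$ are fixed, except that the list contains $X=N-k$ for each active $k\ne j$.

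Both the first term and the least term of the list are below $v_i$. If $w^j(X)<v_i$, then $i\notin A(X)$, so this term does not depend on the report of $i$. If the least term comes from an active $k$, then $i\notin A(N-k)$. Thus $k$ is either $i$ or precedes $i$ on every path to her, and $k$ stays active after the switch. Both terms therefore remain present with the same values, and $t_j$ cannot increase.
\end{proof}

\begin{thm}\label{thm:ic}
SDM and both auctions are incentive compatible.
\end{thm}

\begin{proof}
Consider first either auction and a participant $i$. Define her \emph{adjusted utility} by subtracting $m_i(S_i,q_i)$ from her utility in the full round, and adding $m_i(S,q_i)$ to her utility in the sample round. We have $m_i(T,q_i)=0$ unless $i\in A(T)$. So by $(*)$ and \eqref{eq:swap}, the two adjustments cancel in expectation, for every report. It suffices to show that truth maximizes the adjusted utility in every realization.

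In the sample round, $t_i=w(S-i)+m_i(S,q_i)$ for $i\in A(S)$. In the full round,
\begin{equation}\label{eq:net}
t_i-\rho_i=w(N-i)-m_i(S_i,q_i).
\end{equation}
To check this, put $y=\min\{w^i(S_i),Q_i\}$, $b=w(N-i)$ and $d=w(S_i-i)\le b$. Both sides equal $b-(y-d)^+$ if $y\le b$, and both equal $d$ if $y>b$.

Let $T=N$ in the full round and $T=S$ in the sample round. There are two cases.
\begin{itemize}
\item \textbf{Buyer $i$ is in $A(T)$.} She cannot win through the second clause of the sample round, since it applies only if she is inactive. By the identities above, if her valuation is $v$, then under any report her adjusted utility is
\begin{equation}\label{eq:adj}
v-w(T-i)\ \text{ if she wins},\qquad t_i-w(T-i)\ \text{ if she loses}.
\end{equation}
The term $w(T-i)$ does not depend on her report. From now on, let bids and thresholds refer to her truthful report, so that $v_i=v$.

Truth yields at least $t_i-w(T-i)$. By Lemma~\ref{lem:own}, no losing report yields more. A winning report can yield more only if $v_i>t_i$ and truth loses. In that case some closer buyer $j$ satisfies
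\[
t_j\le v_j\le w(T-i)\le t_i<v_i .
\]
A winning report must bid at least $F$. After any such report, $j$ is still closer than $i$, and by Lemma~\ref{lem:other} she still meets her threshold. So no report wins.

\item \textbf{Buyer $i$ is not in $A(T)$.} This is a sample round, and the adjustment is zero. She can win only if neither a member of $A(S)$ nor a closer participant is active. This condition does not depend on her report. When it holds, she faces the posted price $F$, so truth is optimal.
\end{itemize}

Now consider SDM. By Lemma~\ref{lem:branch}(a), each report of $i$ gives her either nothing or her outcome in the rooted auction on a market whose buyer set and floor $F$ are fixed. If under truth her branch contains a bid above $F$, it is the top branch. She then obtains her truthful utility in that auction, which is nonnegative and optimal. Otherwise $w\equiv F$ under truth and her valuation is at most $F$. Her truthful utility in the auction is then zero, so no report gives more than zero, and truth gives zero.
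\end{proof}

Next we show that the rewards are affordable in every realization.

\begin{thm}\label{thm:rev}
The revenue of SDM is at least $R$ in every realization, and at least $R+\frac23\phi_s[R,U]$ in expectation. In a market with an active buyer, either auction earns at least $F$ in every realization and at least $F+\lambda\phi_s[F,U_F]$ in expectation.
\end{thm}

\begin{proof}
The sample round earns at least $F$. In the full round, let $k$ be the winner and $b=w(N-k)$. By \eqref{eq:net}, the revenue is
\[
b-m_k(S_k,q_k)-\sum_{i\in A(N)-k}m_i(S_i,Q_i).
\]
Since $k$ is active, $Q_i\le b$ for $i\ne k$. Also $q_k\le b$. For every buyer $i$ and every $y\le b$,
\[
0\le m_i(S_i,y)\le\min\{w(S_i),b\}-\min\{w(S_i-i),b\}.
\]
Summed over all buyers, the right side telescopes to $b-\min\{w(S_s),b\}$. Hence the revenue is at least
\begin{equation}\label{eq:rev}
\min\{w(S_s),b\}\ \ge\ \min\{w(S_s),U_F\}\ \ge\ F .
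\end{equation}
By \eqref{eq:shap}, the middle term has expectation $F+\phi_s[F,U_F]$. Lemma~\ref{lem:branch}(b) gives the statement for SDM.
\end{proof}

The seller is last in the order with positive probability. So $\phi_s[R,U]>0$ whenever $U>R$, and SDM then earns strictly more than IDM in expectation. We turn to the buyers.

\begin{thm}\label{thm:fair}
Under SDM, every truthful buyer $i$ in the top branch has $u_i\ge\frac23\phi_i[R,U]$. In a market with an active buyer, either auction gives every truthful participant $u_i\ge\lambda\phi_i[F,U_F]$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:branch}(b), it suffices to prove the second statement. Put $c(T)=\min\{w(T),U_F\}$.

If $i$ is inactive, then $w^i=w$ and $Q_i=U_F$. Hence $\rho_i=c(S_i)-c(S_i-i)$, and the full round alone gives her $\lambda\phi_i[F,U_F]$.

Now let $i$ be active. We use the following observation:
\begin{equation}\label{eq:cap}
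\text{if $j$ is active and $v_j<U_F$, then } q_j\ge U_F .
\end{equation}
Indeed, $q_j$ is a minimum of terms $w^j(X)$, where $X=N$ or $X=N-k$ with $k$ active, possibly $k=j$. For each of them $w(X)\ge U_F>v_j$, and so $w^j(X)=w(X)$.

The truthful adjusted utility of $i$ is nonnegative in every realization. We claim that in the sample round it is at least $c(S)-c(S-i)$. This difference is zero unless $i\in A(S)$ and $w(S-i)<U_F$, so assume both.

First, $\max\{v_i,t_i\}\ge c(S)$. This is clear if $v_i\ge U_F$. Otherwise \eqref{eq:cap} gives $t_i\ge\min\{w^i(S),U_F\}$, and we use $w(S)=\max\{v_i,w^i(S)\}$.

Second, $i$ wins if $v_i>t_i$. If she did not, a closer buyer $j$ would satisfy
\[
F\le t_j\le v_j\le w(S-i)<\min\{U_F,v_i\}.
\]
Then $q_j\ge U_F>v_j$ by \eqref{eq:cap}, and $w^j(S)\ge v_i>v_j$. This gives $t_j>v_j$, a contradiction.

By \eqref{eq:adj}, her adjusted utility is therefore $\max\{v_i,t_i\}-w(S-i)\ge c(S)-c(S-i)$, as claimed. By $(*)$ and \eqref{eq:shap},
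\[
u_i\ge\lambda\,\E[c(S_s)-c(S_s-i)]=\lambda\phi_i[F,U_F].\qedhere
\]
\end{proof}

Buyers who bid below $R$ contribute on $[R,U]$ only by inviting. For them, a deterministic mechanism can pay the whole contribution. It uses exact averages over all orders, and we do not claim that it runs in polynomial time.

\begin{cor}
There is a deterministic IC and IR mechanism that always sells the item, earns at least $R+\phi_s[R,U]$, and pays at least $\phi_i[R,U]$ to every buyer $i$ of the top branch with $v_i<R$.
\end{cor}

\begin{proof}
On the market of the top branch, run only the full round, with $t_i$ and $\rho_i$ replaced by their means $\bar t_i$ and $\bar\rho_i$. The proof of Theorem~\ref{thm:ir} is unchanged. The bound \eqref{eq:rev} on $t_k-\sum_i\rho_i$ holds for every order and every active $k$, so it can be averaged. The rewards of inactive buyers were computed in Theorem~\ref{thm:fair}.

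For IC, average \eqref{eq:net}. The utility of $i$ is then \eqref{eq:adj}, with $T=N$ and threshold $\bar t_i$, plus $\E\,m_i(S_i,q_i)$. Truth maximizes the last term by Lemma~\ref{lem:own}. As before, it remains to exclude a winning report when $v_i>\bar t_i$ and a closer buyer $j$ has $v_j\ge\bar t_j$. In that case $w(N-j)\le v_j\le w(N-i)<v_i$. Also $Q_j\le w(N-i)<v_i$, because $i$ is active. So $t_j<v_i$ for every order. By Lemma~\ref{lem:other}, no report with a bid of at least $F$ increases $\bar t_j$, and so none wins. The passage from the market to the network is as in Theorem~\ref{thm:ic}.
\end{proof}

A seller who gives up part of $R$ can reward buyers in all branches. This matters most in a well-connected network, where no buyer is a strong critical ancestor of another. There $R$ is the second highest bid, so $[0,R]$ covers all welfare except the gap between the two highest bids.

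\begin{thm}\label{thm:all}
For each $\alpha\in[0,\frac12]$ there is a polynomial-time, IC and ex post IR mechanism that always sells the item, never runs a deficit, has expected revenue at least $(1-2\alpha)R$, and gives every truthful buyer $u_i\ge\alpha\phi_i[0,R]$.
\end{thm}

\begin{proof}
With probability $2\alpha$, run the general auction on the whole network with floor $0$. Otherwise run SDM. With floor $0$ every participant is active, so the ceiling is $R$ by \eqref{eq:R}. Apply Theorems~\ref{thm:ir}--\ref{thm:fair}.
\end{proof}

\section{Optimality of the Guarantees}
\label{sec:opt}
The bounds in this section hold for randomized mechanisms, with IR and revenue required only in expectation. Each guarantee is assumed to hold on all networks and profiles. We repeatedly use the identity
\begin{equation}\label{eq:acc}
\sum_i u_i=\sum_i\pi_iv_i-\sum_ip_i ,
\end{equation}
where bids are treated as valuations, so that each $u_i\ge0$ by IR.

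The constants are limited because the item is needed for two purposes. It must go to a high bidder to finance the rewards of inviters. It must also go to low bidders, who are too numerous to be paid in money alone.

\begin{thm}\label{thm:tight}
Consider an IC and IR mechanism, and let $\alpha,\beta\ge0$.
\begin{enumerate}
\item[(a)] If its expected revenue is at least $R$, and $u_i\ge\alpha\phi_i[R,U]$ for all buyers of the top branch, then $\alpha\le2/3$.
\item[(b)] If its expected revenue is at least $\beta R$, and $u_i\ge\alpha\phi_i[0,R]$ for all buyers, then $2\alpha+\beta\le1$.
\end{enumerate}
\end{thm}

\begin{proof}
We build an undirected network around a hub. For (a), the seller has two neighbours: a buyer $z$ with valuation $1$, and the hub, a buyer with valuation $0$. Put $F=1$, $\kappa=2$ and $D=1$. For (b), the hub is the seller. Put $F=0$, $\kappa=1$ and $D=1-\beta$.

Add a cycle through the hub with $2\ell$ new buyers. The two at distance $\ell$ from the hub have valuation $F+1$, and the others have valuation $0$. Also attach $M$ leaves to the hub. Fix $\varepsilon\in(0,1)$ and $K\le M$, and choose a uniformly random sequence $i_1,\dots,i_K$ of distinct leaves. Leaf $i_j$ has valuation $F+\varepsilon^j$, and the other leaves have valuation $F$.

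Whenever the leaves have valuations in $[F,F+1)$, we have $R=1$. In (a), moreover, $U=2$ and the top branch contains every buyer but $z$. So in both parts the relevant interval is $[F,F+1]$, and we abbreviate $\phi_i[F,F+1]$ to $\phi_i$. By \eqref{eq:acc}, the total utility at any such profile is at most $D$.

A coalition reaches valuation $F+1$ only if it contains all $\ell$ buyers of one half of the cycle. For a player on neither half, the probability of being preceded by a complete half is at most $\delta=2/(\ell+1)$. Hence $\phi_s\le\varepsilon+\delta$. The contributions sum to $1$, and in (a) we have $\phi_z=0$. Fairness and \eqref{eq:acc} now give
\begin{equation}\label{eq:budget}
\alpha(1-\varepsilon-\delta)\le\sum_iu_i\le D-(1-\varepsilon)\sum_{j=1}^K\pi_{i_j}.
\end{equation}

Leaf $i_j$ arrives after the seller and the hub, but before $i_1,\dots,i_{j-1}$, with probability
\[
a_j=\int_0^1x^\kappa(1-x)^{j-1}\,dx .
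\]
If in addition no complete half precedes her, her marginal worth is at least $\varepsilon^j-\varepsilon^{j+1}$. Thus
\[
u_{i_j}\ge\alpha\phi_{i_j}\ge\alpha(1-\varepsilon)\varepsilon^j(a_j-\delta).
\]

Let $u^0_{i_j}$ be her truthful utility when her valuation alone is lowered to $F$. She could then still bid $F+\varepsilon^j$, so IC gives $u^0_{i_j}\ge u_{i_j}-\varepsilon^j\pi_{i_j}$. Condition on the other $K-1$ entries of the sequence. The lowered profile is the same whichever of the remaining $M-K+1$ leaves is $i_j$, and its total utility is at most $D$. Hence $\E\,u^0_{i_j}\le D/(M-K+1)$, and
\[
\E\,\pi_{i_j}\ge\alpha(1-\varepsilon)(a_j-\delta)-\frac{D\varepsilon^{-j}}{M-K+1}.
\]
Insert this into the expectation of \eqref{eq:budget}. Let $M\to\infty$, then $\ell\to\infty$, then $\varepsilon\to0$. We obtain $\alpha(1+\sum_{j\le K}a_j)\le D$. Since $\sum_{j\ge1}a_j=\int_0^1x^{\kappa-1}dx=1/\kappa$, it follows that $\alpha(1+1/\kappa)\le D$. This is the claim in both parts.
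\end{proof}

The next theorem explains the restrictions in Theorem~\ref{thm:fair}. Part (c) is in the spirit of the impossibility of efficient bilateral trade~\cite{ms}.

\begin{thm}\label{thm:limits}
Consider an IC and IR mechanism with expected revenue at least $R$, and let $\alpha>0$.
\begin{enumerate}
\item[(a)] Every truthful buyer outside the top branch has $u_i=0$.
\item[(b)] For no $\gamma\in[0,1)$ does it guarantee $u_i\ge\alpha\phi_i[\gamma R,U]$ in the top branch.
\item[(c)] It does not guarantee $u_i\ge\alpha\phi_i[R,H]$ in the top branch if $H$ is the highest bid, the second highest bid, or the price paid by the winner of IDM or of FDM.
\item[(d)] If it is deterministic, it does not guarantee $u_i\ge\alpha\phi_i[R,U]$ in the top branch.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Raise the valuation of such a participant to $W(N)$. Two branches now contain a highest bid, so $R=W(N)$, and all utilities are zero by \eqref{eq:acc}. Under IC, truthful utility is nondecreasing in the valuation. So her original utility is also zero.

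(b) Take just two buyers, both neighbours of the seller with valuation $1$. Then $R=U=1$ and both utilities are zero, whereas $\phi_i[\gamma,1]=(1-\gamma)/6$.

For (c) and (d), use the tree with edges $sz$, $sg$, $ge$, $gf$ and $v_z=1$. We first show the following claim. Suppose that a buyer $k\ne z$ has valuation $v>1$, and can choose her invitations so that all participants other than $k$ and $z$ bid zero. Then $u_k\ge v-1$.

Let her make those invitations and bid $y\in(1,v)$. By (a), $z$ has utility zero at every valuation below $y$. Hence $\pi_z=0$, since otherwise $z$ would gain by bidding $1$ with a valuation in $(1,y)$. Now \eqref{eq:acc} gives $\pi_ky\ge R=1$, and IR gives $p_k\le\pi_ky$. So this report earns $k$ at least $(v-y)/y$. Letting $y\to1$ and using IC proves the claim.

(c) Let $v_e=v_f=2$ and $v_g=v\in(1,2)$. Then $R=1$, every listed choice of $H$ equals $2$, and $\phi_e[1,2]=(2-v)/12$. Write $\pi(v)$ and $u(v)$ for the winning probability and utility of $g$, and put $\bar\pi=\sup_{1<v<2}\pi(v)$. Buyer $g$ can exclude $e$ and $f$, so the claim applies to her. For $v<v'<2$, IC then gives
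\[
u(v)\ge u(v')-\pi(v')(v'-v)\ge v'-1-\bar\pi(v'-v).
\]
Letting $v'\to2$ yields $u(v)\ge1-\bar\pi(2-v)$. If the guarantee held, \eqref{eq:acc} would give
\[
\frac{\alpha(2-v)}{12}\le u_e\le 2-\pi(v)(2-v)-1-u(v)\le(\bar\pi-\pi(v))(2-v).
\]
Then $\pi(v)\le\bar\pi-\alpha/12$ for all $v\in(1,2)$, contradicting the definition of $\bar\pi$.

(d) Let $v_g=0$ and $v_e=v_f=2$. Then $[R,U]=[1,2]$, and $e$ and $f$ each contribute $1/12$. One of them, say $f$, does not win. If the guarantee held, she would receive at least $\alpha/12$ in money. By IC, her utility would be at least $\alpha/12$ with valuation $0$ as well. At that profile the claim gives $u_e\ge1$, while \eqref{eq:acc} bounds the total utility by $1$. This is a contradiction.
\end{proof}

Finally, we settle the untruncated benchmark of~\cite{pda} for one item. The mechanism below applies the network version of VCG~\cite{idm} to a random set of buyers.

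\begin{prop}\label{prop:exact}
There is an IC and ex post IR mechanism with $u_i=\phi_i[0,\infty]$ for every truthful buyer. It may run a deficit or leave the item unsold. For $\alpha>0$, no IC mechanism guarantees both $u_i\ge\alpha\phi_i[0,\infty]$ for all buyers and nonnegative expected revenue.
\end{prop}

\begin{proof}
Draw $S=S_s$ and give the item to a highest bidder in $A(S)$, if there is one. The winner $k$ pays $W(S-k)$, and every other $i\in A(S)$ receives $W(S)-W(S-i)$. The utility of $i\in A(S)$, plus the constant $W(S-i)$, equals her valuation if she wins and the winning bid otherwise. Neither exceeds the value of $W(S)$ under her truthful report, and truth attains that value. So the mechanism is IC. A truthful bid gives utility $W(S)-W(S-i)\ge0$, whose expectation is $\phi_i[0,\infty]$ by \eqref{eq:shap}.

For the last claim, take the path $s,a,k$ with $v_a=0$ and $v_k=v$. Since $\phi_a[0,\infty]=v/3$, the two guarantees force $p_k(v)\ge\alpha v/3$ for all $v$. Choose $y$ with $\pi_k(y)\ge\sup_v\pi_k(v)-\alpha/6$. By IC,
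\[
p_k(v)\le p_k(y)+v\bigl(\pi_k(v)-\pi_k(y)\bigr)\le p_k(y)+\alpha v/6 ,
\]
which is a contradiction for large $v$.
\end{proof}

\section{Conclusion}
\label{sec:con}
For risk-neutral buyers, SDM keeps the incentive and revenue guarantees stated for FDM and adds a lower bound on each reward. Every buyer of the top branch obtains two thirds of her contribution on $[R,U]$ in expectation, and this constant is optimal. This bears on the closing question of~\cite{fdm}. Buyers off the winner's paths can be rewarded without falling below the revenue of IDM, but only within the top branch. Guaranteeing all buyers a fraction $\alpha\le1/2$ of their contributions on $[0,R]$ costs exactly a fraction $2\alpha$ of $R$ in the worst case.

Several questions remain. Theorem~\ref{thm:limits} excludes some natural ceilings above $U$, but it does not show that $U$ is the largest feasible one. SDM is truthful in expectation, and we do not know the best constant for mechanisms that are truthful and earn $R$ in every realization. We have also not addressed multiple items or false-name attacks.

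\begin{thebibliography}{99}
\bibitem{cavallo} R.~Cavallo. Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments. In \emph{AAMAS}, 2006.
\bibitem{sybil} H.~Chen, X.~Deng, Y.~Wang, Y.~Wu and D.~Zhao. Sybil-proof diffusion auction in social networks. arXiv:2211.01984, 2022.
\bibitem{nrmf} S.~Gu, Y.~Zhang, Y.~Zhao and D.~Zhao. A redistribution framework for diffusion auctions. In \emph{AAMAS}, 2023.
\bibitem{pda} Z.~Gu, Y.~Ge, Y.~Zhang and D.~Zhao. Fair diffusion auctions. In \emph{AAAI}, 2026. arXiv:2410.18602.
\bibitem{cdm} B.~Li, D.~Hao, D.~Zhao and M.~Yokoo. Diffusion and auction on graphs. In \emph{IJCAI}, 2019.
\bibitem{idm} B.~Li, D.~Hao, D.~Zhao and T.~Zhou. Mechanism design in social networks. In \emph{AAAI}, 2017.
\bibitem{sra} H.~Liu, Y.~Zhang and D.~Zhao. Distributed mechanism design in social networks. arXiv:2303.03077, 2023.
\bibitem{ms} R.~B. Myerson and M.~A. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29(2):265--281, 1983.
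\bibitem{shapley} L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.
\bibitem{vickrey} W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16(1):8--37, 1961.
\bibitem{nrm} W.~Zhang, D.~Zhao and H.~Chen. Redistribution mechanism on networks. arXiv:1910.09335, 2019.
\bibitem{fdm} W.~Zhang, D.~Zhao and Y.~Zhang. Incentivize diffusion with fair rewards. arXiv:1910.09268, 2019.
\bibitem{pdm} X.~Zhang, Z.~Li, Y.~Cao, Y.~Huang and H.~Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.
\bibitem{cwm} Y.~Zhang, S.~Zheng and D.~Zhao. Optimal diffusion auctions. arXiv:2302.02580, 2023.
\end{thebibliography}

\end{document}
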